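# Exact and Optimal Tests for the Equality of Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a permutation test for the equality of the correlation matrices of several $d$-variate groups. Its level is exact in finite samples whenever the groups differ only in unknown locations and scales, in particular for normal data. For differently distributed groups it is asymptotically exact as long as $d$ is of smaller order than the total sample size $N$. This holds uniformly over all positive definite correlation matrices, however close to singular. In growing dimension the test attains the maximin power of the normal model, and it keeps this power for broad classes of non-normal distributions. We also prove that no test attains this power when $d$ is proportional to $N$. The main tool is a linearization of the sample correlation matrix whose error does not depend on the condition number.

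## 1 Motivation and Introduction

Correlations do not depend on the units of measurement, and this makes them difficult to compare. The hypothesis of equal correlation matrices leaves $d$ unknown scales in each group. Even normal observations are therefore not exchangeable between groups.

Jennrich (1970) gave a large-sample test for normal data. For $d=2$, Sakaori (2002) and Omelka and Pauly (2012) studied permutation tests with asymptotic guarantees. Sattler and Pauly (2022) treat general linear hypotheses in fixed dimension under finite fourth moments. They find their tests mostly liberal in small samples. They also set aside the Wald-type statistic, because the required positive definiteness is difficult to check. Its weight matrix has about $d^2/2$ rows per group, so that about $d^2/2$ observations are needed just to invert it.

The high-dimensional tests of Cai and Zhang (2016) and Zheng et al. (2019) avoid this matrix by comparing correlations entry by entry. They consequently do not measure differences in the information metric, which can be far from Euclidean for strongly correlated variables. Kuketayev (2026) identified Jennrich's metric with the quotient metric of David and Gu (2019). Archakov and Hansen (2026) improve the calibration of Wald tests by a matrix logarithm.

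It is natural to ask whether one test can be exact for normal data, valid for other data, and as powerful as the best test in the information metric, and how many observations this takes. For the hypothesis of homogeneity we show that such a test exists as soon as $d/N\to0$, and that this rate is sharp. We know of no earlier test with these three properties.

Several ingredients are classical. Box (1953) and Moses (1963) removed nuisance parameters by computing statistics within blocks. Studentized permutation tests go back to Janssen (1997), among others; see also Chung and Romano (2016). Our quadratic form is of the type of Chen and Qin (2010), for which Wang and Xu (2022) gave a randomization test. With blocks, exactness is elementary. The work lies in showing that it costs no power and survives unequal distributions, up to the optimal dimension and without any eigenvalue condition.

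Section 2 introduces the model and Section 3 the linearization. Section 4 contains the tests and the main theorem, and Section 5 the matching bound on power. All proofs are in the appendix.

## 2 Statistical Model and Hypotheses

We observe independent vectors
$$X_{i\ell}=\mu_i+V_i^{1/2}\xi_{i\ell}\in\mathbb R^d,\qquad i=1,\dots,a,\quad \ell=1,\dots,n_i .$$
Within group $i$, the $\xi_{i\ell}$ are copies of a centred vector $\xi_i$ with covariance matrix $I$. The matrix $V_i$ is positive definite with correlation matrix $R_i$. We test
$$\mathcal H_0:\ R_1=\dots=R_a .$$
Put $N=\sum_i n_i$, $p_u=d(d-1)/2$ and $m=(a-1)p_u$. The number $a\ge2$ is fixed. The dimension, the parameters and the distributions may change arbitrarily with $N$, so all limits below are uniform over the models that satisfy the stated bounds.

For matrices, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. The tests use a block size $b$. With constants $q>2$ and $K$, we assume:

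* **(A1)** $n_i/N\to\kappa_i\in(0,1)$.
* **(A2)** $\|\xi_i^\top B\xi_i\|_{L^q}\le K(\|B\|_F+|\operatorname{tr}B|)$ for all symmetric $B$.
* **(A3)** $b/N\to0$, $Nd/b^2\to0$, and $\mathbb E\max_{\ell\le b}\|\xi_{i\ell}\|^4\le Kbd$.

For fixed $d$, (A2) only bounds the moments of order $2q>4$. The two rate conditions in (A3) can be met if and only if $d=o(N)$, for example by $b=\lceil N^{3/4}d^{1/4}\rceil$.

Let $\mathcal K_i$ be the fourth cumulant tensor of $\xi_i$. The next condition is needed only for optimal power.

* **(A4)** $\|\mathcal K_i\|_F=o(d)$.

**Proposition 2.1.** *Let $b$ satisfy the rate conditions in (A3).*

*(a) Suppose that $\xi_i$ is a rotation of a vector with independent components whose moments of order $2q$ are bounded, or that $\xi_i$ satisfies a Poincaré inequality with bounded constant. Then (A2) and (A3) hold, and $\|\mathcal K_i\|_F^2=O(d)$.*

*(b) Elliptical distributions with bounded marginal moments of order $2q$ satisfy (A2). If $d\le b^{1-2/q}$, then (A2) implies the last part of (A3).*

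## 3 Linearization of the Correlation Matrix

Let $R,R'$ be positive definite correlation matrices, and let $x\in(0,\infty)^d$ minimize the strictly convex function
$$x^\top(R^{-1}\circ R')\,x-2\sum_j\log x_j ,\tag{1}$$
where $\circ$ is the entrywise product. This is the symmetric scaling problem of Marshall and Olkin (1968). With $D=\operatorname{diag}(x)$, define
$$H(R'\mid R)=R^{-1/2}DR'DR^{-1/2}-I .$$
This matrix vanishes exactly when $R'=R$. For $d=2$ its eigenvalues are $\pm\tanh(z'-z)$, where $z$ and $z'$ are the Fisher transforms of the two correlations. Our effect size is
$$\Delta^2=\frac1{2N}\sum_{i<j}n_in_j\,\|H(R_j\mid R_i)\|_F^2 .$$
For fixed $d$ and local alternatives it is, to first order, the noncentrality parameter of Jennrich's test. Euclidean distances do not control it. If two matrices equal the identity except for one correlation, which is $1-\varepsilon$ in one and $1-2\varepsilon$ in the other, then $\Delta^2$ stays of order $N$ as $\varepsilon\to0$.

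To analyse $H$, fix an invertible matrix $L$, called the *frame*, and put
$$\mathfrak A=\{L^{-1}DL: D\text{ diagonal}\},\qquad \mathcal T=\{A+A^\top:A\in\mathfrak A\}.$$
Elements of $\mathfrak A$ have real eigenvalues, so $\operatorname{tr}A^2\ge0$ and
$$\|A+A^\top\|_F^2\ge2\|A\|_F^2 .\tag{2}$$
Thus $\mathcal T$ has dimension $d$. It contains $I$. Let $\Pi$ be the orthogonal projection of the symmetric matrices onto $\mathcal T$, and $\Pi^\perp$ the complementary projection.

The *rescalings* of a positive definite $S$ are the matrices $gSg^\top$ with $g=L^{-1}DL$ and $D$ positive diagonal. Exactly one of them, denoted by $[S]$, satisfies $\Pi([S]-I)=0$. For $L=R^{1/2}$,
$$H(R'\mid R)=[L^{-1}R'L^{-\top}]-I .$$
If $L$ is any frame for which $LL^\top$ has correlation matrix $R$, this formula holds up to an orthogonal conjugation that does not depend on $R'$.

**Theorem 3.1.** *Let $V=[V]=\Gamma\Gamma^\top$ with a square matrix $\Gamma$, and let $F$ be symmetric with $\|F\|\le1/2$. Let $\eta$ be the Frobenius norm of the projection of $F$ onto the $d$-dimensional space $\Gamma^\top\mathcal T\Gamma$. Then, for every $d$ and every frame,*
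$$\big\|[V+\Gamma F\Gamma^\top]-V-\Pi^\perp(\Gamma F\Gamma^\top)\big\|_F\le12\,\eta\,\big\{\|V-I\|+\|V\|(\|F\|+\eta)\big\}.$$

For the covariance matrix of $b$ observations, $\eta$ and $\|F\|$ are of order $\sqrt{d/b}$, although $\|F\|_F$ is of order $d/\sqrt b$. If $\|V-I\|$ is also of order $\sqrt{d/b}$, the remainder is of order $d/b$.

## 4 Permutation Procedures

Divide each group into blocks of $b$ observations and discard incomplete blocks. Reserve one block of group 1 as a reference, with sample correlation matrix $\widehat R_0$. The other blocks $s=1,\dots,k$ have group labels $g(s)$ and sample correlation matrices $\widehat R_s$. Group $i$ contributes $k_i\ge2$ of them. Put
$$H_s=H(\widehat R_s\mid\widehat R_0).$$

Let $\widetilde G$ be the orthogonal projection of the array $(\langle H_s,H_t\rangle)_{s\ne t}$ onto the symmetric off-diagonal arrays with zero row sums. This is the U-centring of Székely and Rizzo (2014). Define
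$$c_{st}=\begin{cases}\dfrac{1-k_i/k}{k_i-1},&g(s)=g(t)=i,\\[2mm]-1/k,&g(s)\ne g(t),\end{cases}
\qquad
T=\frac{\sum_{s\ne t}c_{st}\widetilde G_{st}}{\big(2\sum_{s\ne t}c_{st}^2\widetilde G_{st}^2\big)^{1/2}} .$$
We set $T=0$ if its denominator vanishes or some block has a singular sample covariance matrix.

The test $\varphi_T$ rejects for large $T$. Its critical value is the $(1-\alpha)$-quantile over all permutations of the block labels, with the usual randomization at ties. Only the coefficients $c_{st}$ change under a permutation.

**Theorem 4.1.**

*(a) Suppose that $X_{i\ell}=\mu_i+D_iY_{i\ell}$ with positive diagonal matrices $D_i$, where all $Y_{i\ell}$ are i.i.d. with an arbitrary distribution. Then $\mathbb E\varphi_T=\alpha$. In particular, $\varphi_T$ is exact under $\mathcal H_0$ for normal data.*

*Now assume (A1)–(A3) and $d\to\infty$. The groups may have different distributions.*

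*(b) Under $\mathcal H_0$, $\mathbb E\varphi_T\to\alpha$.*

*(c) If $\Delta^2/d\to\infty$, then $\mathbb E\varphi_T\to1$.*

*(d) If (A4) holds as well, then along every sequence of alternatives*
$$\mathbb E\varphi_T=\Phi\Big(\frac{\Delta^2}{\sqrt{2m}}-z_{1-\alpha}\Big)+o(1).\tag{3}$$

The theorem places no bound on the eigenvalues of the $R_i$. It also needs no nondegeneracy assumption on the covariance matrix of the sample correlations.

For fixed $d$, the same blocks can be used with a Wald-type statistic. The $H_s$ lie in the $p_u$-dimensional space $\mathcal T^\perp$. Let $\overline H_i$ and $\widehat\Omega_i$ be their mean and sample covariance operator in group $i$, and put
$$W=\min_{h\in\mathcal T^\perp}\sum_ik_i\big\langle \overline H_i-h,\widehat\Omega_i^{-1}(\overline H_i-h)\big\rangle ,$$
with $W=0$ if this is undefined. Let $\varphi_W$ be the corresponding permutation test.

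**Theorem 4.2.** *The test $\varphi_W$ is exact in the situation of Theorem 4.1(a). Let $d$ be fixed, assume (A1)–(A3), and suppose that $\operatorname{Var}(\xi_i^\top B\xi_i)\ge\|B\|_F^2/K$ for all symmetric $B$ with trace zero. Then $\mathbb E\varphi_W\to\alpha$ under $\mathcal H_0$. For normal data and bounded $\Delta$,*
$$\mathbb E\varphi_W=\mathbb P\big(\chi^2_m(\Delta^2)>\chi^2_{m;1-\alpha}\big)+o(1).$$

For a fixed law of $\xi_i$, the variance condition holds whenever this law has a density.

## 5 Optimality

**Theorem 5.1.** *Assume (A1), $d\to\infty$ and $d/N\to\gamma\in[0,\infty)$. There is a constant $c_\gamma$, with $c_0=1$ and $c_\gamma<1$ for $\gamma>0$, for which the following holds. Let $\varphi$ be any sequence of tests whose maximal size over the normal null distributions is at most $\alpha+o(1)$. Then, for every $\lambda>0$,*
$$\limsup_{N\to\infty}\ \inf\big\{\mathbb E\varphi:\ \text{normal data},\ \Delta^2\ge\lambda\sqrt{2m}\big\}\le\Phi(c_\gamma\lambda-z_{1-\alpha}).$$
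*For $\gamma=0$ it is enough that $\varphi$ holds its level when all observations are standard normal.*

For $d=o(N)$, the power (3) is therefore maximin even among tests that know the null distribution completely. Theorems 4.1 and 5.1, applied along subsequences, give the exact threshold.

**Corollary 5.2.** *Assume (A1), $d\to\infty$ and $d=O(N)$. In the normal model, a test with asymptotic level $\alpha$ and power function (3) exists if and only if $d=o(N)$. In that case $\varphi_T$ is such a test, and its level is exact.*

## 6 Conclusion & Outlook

For the homogeneity of correlation matrices, finite-sample exactness and optimal power are compatible throughout the range $d=o(N)$. For the distributions of Proposition 2.1(a), robustness to non-normality costs no power either, and the large weight matrix of the Wald-type statistic need not be estimated.

The results concern homogeneity, not every hypothesis matrix of Sattler and Pauly (2022), and the asymptotic ones need more than four moments. The tests depend on the division into blocks, and their optimality requires many blocks. We have not run simulations, so the choice of $b$ in small samples remains to be studied. The best constant $c_\gamma$ for $\gamma>0$ is also open.

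# Appendix

Constants $c,C>0$ depend only on $a,q,K$ and the $\kappa_i$.

## A Proofs for Sections 2 and 3

**Proof of Proposition 2.1.** (a) In both cases,
$$\|\xi^\top B\xi-\operatorname{tr}B\|_{L^q}\le C\|B\|_F .$$
For independent components this is Lemma B.26 of Bai and Silverstein (2010). A Poincaré inequality implies $\|f-\mathbb Ef\|_{L^q}\le C\|\,\|\nabla f\|\,\|_{L^q}$ (Milman, 2009), which we apply first to linear and then to quadratic $f$. This gives (A2). Taking $B=I$ gives $\operatorname{Var}\|\xi\|^2\le Cd$, hence $\mathbb E\max_{\ell\le b}\|\xi_\ell\|^4\le2d^2+Cbd$.

For independent components, $\mathcal K$ is a rotation of a diagonal tensor with bounded entries. In the Poincaré case fix $j$, let $B_u=(\mathcal K_{juvw})_{v,w}$, and put
$$f(\xi)=\sum_u\xi_u(\xi^\top B_u\xi-3\operatorname{tr}B_u).$$
Then $\mathbb E[\xi_jf]=\sum_u\|B_u\|_F^2$ and $\partial_uf=3(\xi^\top B_u\xi-\operatorname{tr}B_u)$. Hence $\operatorname{Var}f\le C\sum_u\|B_u\|_F^2$. By the Cauchy–Schwarz inequality, $\sum_u\|B_u\|_F^2\le C$. Summing over $j$ proves the claim.

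(b) The uniform distribution on the sphere of radius $\sqrt d$ is covered by (a). Multiplication by an independent scalar with bounded moment of order $2q$ preserves (A2). Finally, (A2) gives $\mathbb E\max_{\ell\le b}\|\xi_\ell\|^4\le(b\,\mathbb E\|\xi\|^{2q})^{2/q}\le Cb^{2/q}d^2$. ∎

**Proof of Theorem 3.1.** On the set of $A\in\mathfrak A$ for which $I+A$ has positive eigenvalues, consider
$$f_S(A)=\operatorname{tr}\{(I+A)S(I+A)^\top\}-2\log\det(I+A).$$
In terms of $D=L(I+A)L^{-1}$, this function has the form (1). In particular, its second term is convex and it has a unique critical point. Its derivative at $0$ in direction $A$ is $\langle A+A^\top,S-I\rangle$. As the matrices $I+A$ form a group, the minimizer yields the unique rescaling $[S]$ with $\Pi([S]-I)=0$.

Now let $E=\Gamma F\Gamma^\top$ and $S=V+E$, and let $A$ be the minimizer. We use $S\succeq V/2$, the monotonicity of the gradient of the convex term, and $\Pi(V-I)=0$:
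$$\|A\Gamma\|_F^2\le2\operatorname{tr}(ASA^\top)\le-\langle A+A^\top,E\rangle\le2\|\Gamma\|\,\|A\Gamma\|_F\,\eta .$$
So $\|A\Gamma\|_F\le2\|\Gamma\|\eta$. The matrix
$$[S]-V=E+(AV+VA^\top)+(AE+EA^\top)+ASA^\top$$
lies in $\mathcal T^\perp$, so we may apply $\Pi^\perp$ to each term. The last two terms have norms at most $4\|V\|\|F\|\eta$ and $6\|V\|\eta^2$.

If $\|V-I\|>1/2$, the second term has norm at most $4\|V\|\eta\le12\|V-I\|\eta$. Otherwise $\|A\|_F\le2\sqrt3\,\eta$. Since $\Pi^\perp(A+A^\top)=0$, the projection of the second term then has norm at most $2\|A\|_F\|V-I\|$. ∎

**Lemma A.1.** *Along a sequence of frames, suppose that $\|V-I\|+\|V'-I\|\to0$, $\|V'-V\|_F=O(1)$ and $\|\Pi(V'-V)\|_F=o(\|V'-V\|_F)$. Let $R$ and $R'$ be the correlation matrices of $LVL^\top$ and $LV'L^\top$. Then $\|H(R'\mid R)\|_F=(1+o(1))\|V'-V\|_F$.*

**Proof.** Apply Theorem 3.1 in the frame $LV^{1/2}$, with $\Gamma=I$ and $F=V^{-1/2}(V'-V)V^{-1/2}$. The new algebra consists of the matrices $V^{-1/2}AV^{1/2}$, $A\in\mathfrak A$, which differ from $A$ by $o(\|A\|_F)$. Also, $F$ differs from $V'-V$ by $o(\|F\|_F)$. By (2), $\eta=o(\|F\|_F)$. Hence $H=F+o(\|F\|_F)$ in Frobenius norm. ∎

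## B Proofs for Section 4

**Lemma B.1.** *Assume (A2) and (A3). Let $\widehat M=M-\bar\xi\bar\xi^\top$, where $M=b^{-1}\sum_{\ell\le b}\xi_\ell\xi_\ell^\top$ and $\bar\xi$ are computed from one block. Let $P$ be the projection onto a nonrandom space $\mathcal S$ of symmetric matrices with $\dim\mathcal S\le d$. Then*
$$\mathbb E\|\widehat M-I\|^2\le Cd/b,\qquad \mathbb E\|P(\widehat M-I)\|_F^2\le Cd/b .$$
*If all matrices in $\mathcal S$ have trace zero, then $\|P\widehat M^{-1}\|_F=O_P(\sqrt{d/b})$.*

**Proof.** Since $\mathbb E\|\bar\xi\|^4\le Cd^2/b^2$ and $d/b\to0$, it suffices to treat $M$. By (A2), the linear forms $u^\top\xi$, $\|u\|=1$, have bounded moments of order $2q>4$. For such vectors Tikhomirov (2018, Theorem 1) shows that, with probability at least $1-1/d$,
$$\|M-I\|\le C\Big(b^{-1}\max_\ell\|\xi_\ell\|^2+\sqrt{d/b}\Big).$$
The Hoffmann-Jørgensen inequality bounds the second moment of the norm of a sum of independent symmetric terms. The bound is a constant times the sum of the second moment of the largest term and the squared upper $1/72$-quantile (Ledoux and Talagrand, 1991, Proposition 6.8). Apply it to $M$ minus an independent copy and use (A3). This proves the first claim for $d\ge500$. For smaller $d$ use $\mathbb E\|M-I\|_F^2\le Cd^2/b$.

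Let $(B_j)$ be an orthonormal basis of $\mathcal S$. By (A2) and Bessel's inequality, for any square matrix $J$,
$$\mathbb E\|P(J\xi\xi^\top J^\top)\|_F^2\le C\sum_j\big(\|J\|^4+\langle B_j,JJ^\top\rangle^2\big)\le Cd\|J\|^4 .\tag{4}$$
The case $J=I$ proves the second claim.

For the third claim put $J=(M+b^{-2}I)^{-1}$, and define $J_-$ in the same way without the summand of $\xi=\xi_1$. Under bounded fourth moments of the linear forms and $d=o(b)$, the smallest eigenvalue of a sample second moment matrix is below $2/3$ with probability at most $2e^{-cb}$ (Oliveira, 2016, Theorem 1.1). As $\|J_-\|\le b^2$, all moments of $\|J_-\|$ are bounded. With $w=(1+\xi^\top J_-\xi/b)^{-1}$,
$$J-J_-=-\frac wbJ_-\xi\xi^\top J_-,\qquad J\xi=wJ_-\xi .$$
By (4), $\mathbb E\|P(J-J_-)\|_F^2\le Cd/b^2$. The Efron–Stein inequality shows that $PJ$, and hence $PJ_-$, has total variance at most $Cd/b$.

It remains to bound the mean. Take $B\in\mathcal S$ with $\|B\|_F=1$. From $JM=I-b^{-2}J$ and $\operatorname{tr}B=0$ we get
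$$\mathbb E[w\,\xi^\top BJ_-\xi]=O(\sqrt d/b^2).$$
Write $\xi^\top BJ_-\xi=\langle B,J_-\rangle\|\xi\|^2/d+Q$. Given $J_-$, the variable $Q$ is a quadratic form with trace zero. It is therefore centred, with $L^2$-norm at most $C\|J_-\|$. Thus $\mathbb E[wQ]=\mathbb E[(w-1)Q]=O(d/b)$.

Put $\omega=\mathbb E[w\|\xi\|^2/d\mid J_-]\in[0,1]$. We have shown that $\|\mathbb E[\omega PJ_-]\|_F=O(d/b)$. Since $\mathbb E\omega=1-O(d/b)$, the variance bound gives $\|\mathbb EPJ_-\|_F=O(\sqrt{d/b})$. Finally, $\|M^{-1}-J\|_F=O_P(\sqrt d/b^2)$. ∎

**Proof of Theorem 4.1(a).** Assign a special value to a block whose sample covariance matrix is singular. With this convention, $\widehat R_0,\dots,\widehat R_k$ do not depend on the $\mu_i$ and $D_i$, so they are i.i.d. The statistic depends on the data only through these matrices. Hence the permutation test is exact. ∎

**Proof of Theorem 4.1(b)–(d).** By (A1) and (A3), $k\to\infty$, $bk_i/n_i\to1$ and $kd/b\to0$. Also, $c/k\le|c_{st}|\le C/k$. Steps 1–3 do not use $d\to\infty$.

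*Step 1: the reference block.* Its sample covariance matrix is $V_1^{1/2}\widehat M_0V_1^{1/2}$. The statistics are invariant under a common orthogonal conjugation of the $H_s$, so we may use the frame $L=V_1^{1/2}\widehat M_0^{1/2}$. Put
$$V_i^*=[L^{-1}V_iL^{-\top}],\qquad \delta=\max_i\|V_i^*-V_1^*\|_F,\qquad\Lambda=d+N\delta^2 .$$
We claim that
$$\|V_1^*-I\|=O_P(\sqrt{d/b}).\tag{5}$$

We have $V_1^*=[I+F]$ with $F=d\,\widehat M_0^{-1}/\operatorname{tr}\widehat M_0^{-1}-I$. This matrix has trace zero, and $\|F\|=O_P(\sqrt{d/b})$. Each $A\in\mathfrak A$ equals $\widehat M_0^{-1/2}A_1\widehat M_0^{1/2}$, where $A_1$ belongs to the nonrandom algebra of the frame $V_1^{1/2}$. Since $F$ commutes with $\widehat M_0$, we have $\operatorname{tr}(AF)=\operatorname{tr}(A_1F)$.

Apply the last part of Lemma B.1 to the space of matrices $A_1+A_1^\top$ with trace zero. Together with (2), it gives $\|\Pi F\|_F=O_P(\sqrt{d/b})$. Theorem 3.1 with $\Gamma=I$ now proves (5).

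From here on we condition on the reference block. By (5), it suffices to prove the limits along sequences with $\|V_1^*-I\|=O(\sqrt{d/b})$. Constants may depend on this bound.

*Step 2: the effect size.* Under $\mathcal H_0$ we have $\delta=0$. In general $\Pi(V_i^*-V_j^*)=0$. So if $\delta\to0$, Lemma A.1 gives
$$\frac1N\sum_{i<j}n_in_j\|V_i^*-V_j^*\|_F^2=(2+o(1))\Delta^2 .\tag{6}$$
Moreover, $V_i^*$ has a rescaling $V_1^{*1/2}(I+F)V_1^{*1/2}$ with $\|F\|_F=\|H(R_i\mid R_1)\|_F$. By Theorem 3.1, $\Delta^2=o(N)$ therefore implies $\delta\to0$.

It follows that $\Delta^2=O(d)$ implies $\Lambda=O(d)$. Also, $\Delta^2/d\to\infty$ implies $\Lambda/d\to\infty$. Otherwise $N\delta^2=O(d)$ along a subsequence, which contradicts (6).

*Step 3: the other blocks.* There are nonrandom $\Gamma_i$ with $\Gamma_i\Gamma_i^\top=V_i^*$ such that $H_s+I=[\Gamma_i\widehat M_s\Gamma_i^\top]$ for each block $s$ of group $i$. By Lemma B.1, all blocks satisfy $\|\widehat M_s-I\|\le1/2$ with probability $1-O(kd/b)$. On this event write
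$$\sqrt b\,(H_s+I-V_1^*)=\theta_s+Z_s+\rho_s,\tag{7}$$
where
$$\theta_s=\sqrt b\,(V_i^*-V_1^*),\qquad Z_s=\sqrt b\;\Pi^\perp\big(\Gamma_i(M_s-I)\Gamma_i^\top\big).$$
Define $\rho_s$ by (7) if $\|\widehat M_s-I\|\le1/2$, and as zero otherwise. The pairs $(Z_s,\rho_s)$ are then independent, and $\mathbb EZ_s=0$.

Theorem 3.1 and Lemma B.1 give $\mathbb E\|\rho_s\|_F\le C(d/\sqrt b+\delta\sqrt d)$. Consequently
$$\|\theta_s\|_F\le\sqrt{\Lambda/k},\qquad \mathbb E\|\rho_s\|_F=o(\sqrt{\Lambda/k}).\tag{8}$$

Every $B\in\mathcal T^\perp$ has trace zero. By (A2) and the Marcinkiewicz–Zygmund inequality,
$$\|\langle Z_s,B\rangle\|_{L^q}\le C\big\{(1+\delta)\|B\|_F+|\langle B,V_i^*-I\rangle|\big\},\tag{9}$$
and $\|V_i^*-I\|_F\le Cd/\sqrt b+\delta$. Summing over an orthonormal basis shows that $\|Z_s\|_F$ has $L^q$-norm at most $C(1+\delta)d$.

Let $\Omega_i$ be the covariance operator of $Z_s$ in group $i$, and put $U_{st}=\langle Z_s,Z_t\rangle$. Applying (9), conditionally on $Z_t$ for the second bound, we obtain
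$$\|\Omega_i\|\le C\{(1+\delta)^2+d^2/b\},\qquad \|U_{st}\|_{L^q}\le C(1+\delta)^2d\quad(s\ne t).\tag{10}$$

*Step 4: removing the remainders.* Since $d\to\infty$, (10) gives $\omega_*:=\max_i\|\Omega_i\|=o(\Lambda)$. Let $G$ be the off-diagonal Gram array of the right-hand sides of (7). A common translation changes a Gram array by an array of the form $(x_s+x_t)$, which U-centring removes. So $T$ may be computed from $G$.

Write $|\cdot|_2$ for the Euclidean norm of an array. Uniformly over nonrandom symmetric coefficients with $|c_{st}|\le C/k$,
$$\sum_{s\ne t} c_{st}G_{st}=\sum_{s\ne t} c_{st}U_{st}+\sum_{s\ne t} c_{st}\langle\theta_s,\theta_t\rangle+o_P(\Lambda),\qquad \frac{|G-U|_2}k=o_P(\Lambda).\tag{11}$$
To see this, put $u_t=\theta_t+\rho_t$, which is independent of $Z_s$ for $s\ne t$. Both
$$\sum_t\Big|\sum_{s\ne t}c_{st}\langle Z_s,u_t\rangle\Big|\qquad\text{and}\qquad\frac1k\sum_t\Big(\sum_{s\ne t}\langle Z_s,u_t\rangle^2\Big)^{1/2}$$
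have expectation at most $C\sqrt{\omega_*/k}\sum_t\mathbb E\|u_t\|_F=o(\Lambda)$. By (8), the terms $\langle\theta_s,\rho_t\rangle$ and $\langle\rho_s,\rho_t\rangle$ contribute $o_P(\Lambda)$ to the first sum in (11). Finally, $k^{-1}\sum_s\|u_s\|_F^2\le2\Lambda/k+2k^{-1}(\sum_s\|\rho_s\|_F)^2=o_P(\Lambda)$. This proves (11).

For the observed labels,
$$\sum_{s\ne t} c_{st}\langle\theta_s,\theta_t\rangle=\frac bk\sum_{i<j}k_ik_j\|V_i^*-V_j^*\|_F^2\asymp N\delta^2 .\tag{12}$$

*Step 5: normal approximation.* In this step and the next, let $\Delta^2=O(d)$, so that $\Lambda=O(d)$. Put
$$\tau_{st}=\mathbb EU_{st}^2=\operatorname{tr}(\Omega_{g(s)}\Omega_{g(t)}),\qquad \sigma_c^2=2\sum_{s\ne t} c_{st}^2\tau_{st}.$$
For any symmetric coefficients with $|c_{st}|\le C/k$, we show that $S=\sum_{s\ne t} c_{st}U_{st}/d$ is asymptotically $\mathcal N(0,\sigma_c^2/d^2)$. This is a variant of the theorem of de Jong (1987).

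For a pair $s\ne t$ write $S=S_{st}+f_s+f_t+2c_{st}U_{st}/d$. Here $S_{st}$ does not involve $Z_s$ or $Z_t$, and $f_s=2\sum_{r\ne s,t}c_{sr}U_{sr}/d$ satisfies $\mathbb Ef_s^2\le C/k$. Let $\mathbb E'$ integrate over $Z_s$ and $Z_t$. Then
$$\big|\mathbb E'[U_{st}e^{\mathrm ix(f_s+f_t)}]\big|=\big|\big\langle\mathbb E'[Z_s(e^{\mathrm ixf_s}-1)],\mathbb E'[Z_t(e^{\mathrm ixf_t}-1)]\big\rangle\big|\le Cx^2\omega_*(\mathbb E'f_s^2\;\mathbb E'f_t^2)^{1/2},$$
which has expectation $o(d/k)$.

By (10), the variables $U_{st}^2/d^2$ are uniformly integrable. Let $\phi(x)=\mathbb Ee^{\mathrm ixS}$. Expanding the factor $e^{2\mathrm ixc_{st}U_{st}/d}$ gives
$$\mathbb E[U_{st}e^{\mathrm ixS}]/d=2\mathrm ix\,c_{st}\tau_{st}d^{-2}\phi(x)+o(1/k),$$
uniformly in $s,t$ and bounded $x$. Summing yields $\phi'(x)=-x\sigma_c^2d^{-2}\phi(x)+o(1)$, which proves the approximation.

Now let $c$ be the coefficients of any permutation of the labels. By (4),
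$$\operatorname{tr}\Omega_1\ge\mathbb E\|\Gamma_1\xi_1\|^4-Cd\ge(1-o(1))d^2 .$$
Hence $\operatorname{tr}\Omega_1^2\ge(\operatorname{tr}\Omega_1)^2/p_u\ge cd^2$. Since all $\tau_{st}$ are nonnegative, $\sigma_c^2\asymp d^2$.

Next, $2\sum c_{st}^2U_{st}^2=\sigma_c^2+o_P(d^2)$. Indeed, after truncating $U_{st}^2/d^2$ at a constant, the normalized sum has variance $O(1/k)$, and uniform integrability controls the truncation error. The $U_{st}$ with $s<t$ are uncorrelated, and U-centring removes a subspace of dimension $k$. So $\mathbb E|U-\widetilde U|_2^2\le Ckd^2$. Since $c$ has zero row sums, (11) now gives, uniformly over permutations,
$$T=\frac{\sum c_{st}U_{st}+\sum c_{st}\langle\theta_s,\theta_t\rangle}{\sigma_c}+o_P(1).\tag{13}$$

*Step 6: level and local power.* Let $c'$ and $c''$ belong to two independent uniform permutations. The joint relative frequencies of the observed label and the two permuted labels converge in probability to products of the $\kappa_i$. Moreover,
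$$\sum_{i,j}\kappa_i\kappa_j\big(\mathbf 1\{i=j\}/\kappa_i-1\big)=0 .$$
Therefore $\sum c'_{st}\langle\theta_s,\theta_t\rangle=o_P(d)$ and $\sum c'_{st}c''_{st}\tau_{st}=o_P(d^2)$.

Apply Step 5, given the permutations, to linear combinations of $dc'/\sigma_{c'}$ and $dc''/\sigma_{c''}$. The two permuted statistics converge jointly to independent standard normal variables. By Hoeffding's criterion (Lehmann and Romano, 2005, Theorem 15.2.3), the permutation distribution converges to $\Phi$ in probability. So the critical value tends to $z_{1-\alpha}$. By (6), (12) and (13), the conditional rejection probability is
$$\Phi(2\Delta^2/\sigma_c-z_{1-\alpha})+o(1).$$
This proves (b).

On symmetric matrices, the covariance operator of $\xi_i\xi_i^\top$ is $2\,\mathrm{Id}+\mathcal K_i$. Under (A4), $\Omega_i$ therefore differs from $2\Pi^\perp$ by $o(d)$ in Frobenius norm. Since $\sum c_{st}^2\to a-1$, we get $\sigma_c^2=(8+o(1))m$. This proves (d) for $\Delta^2=O(d)$.

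*Step 7: consistency.* Let $\Delta^2/d\to\infty$. Then $N\delta^2\sim\Lambda$ and $(1+\delta)^2d=o(\Lambda)$. By (10)–(12), the numerator of $T$ is at least $c\Lambda$ with probability tending to one, and its denominator is $o_P(\Lambda)$. So $T\to\infty$ in probability.

The symmetric off-diagonal arrays with zero row sums form an irreducible representation of the symmetric group, of dimension $k(k-3)/2$. By Schur orthogonality, the permuted numerator has second moment
$$\frac{2\,|c|_2^2\,|\widetilde G|_2^2}{k(k-3)} .$$
Every permuted denominator is at least $c|\widetilde G|_2/k$. Thus the permutation distribution has bounded second moment for all data, and the critical value is bounded. This proves (c), and (d) follows in general by passing to subsequences. ∎

**Proof of Theorem 4.2.** Exactness follows as in Theorem 4.1(a). For bounded $\Delta$, Steps 1–3 give (7) with
$$\|\theta_s\|_F=O(k^{-1/2}),\qquad\sum_s\|\rho_s\|_F=o_P(\sqrt k),$$
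and the $Z_s$ are bounded in $L^q$. Each $\Gamma_i$ is within $o(1)$ of an orthogonal matrix. So the eigenvalues of $\Omega_i$ on $\mathcal T^\perp$ are bounded away from zero.

Identify $\mathcal T^\perp$ with $\mathbb R^{p_u}$ and pass to a subsequence along which the $\Omega_i$ and the group values of $\sqrt k\,\theta_s$ converge. By Lyapunov's theorem and the law of large numbers, $W$ is asymptotically $\chi^2_m$ with noncentrality
$$\min_{h\in\mathcal T^\perp}\sum_in_i\big\langle V_i^*-I-h,\Omega_i^{-1}(V_i^*-I-h)\big\rangle .$$
This vanishes under $\mathcal H_0$. For normal data $\Omega_i\to2\,\mathrm{Id}$, so by (6) it equals $\Delta^2+o(1)$.

Under a random permutation, each new group contains a share $\kappa_i+o_P(1)$ of blocks from group $i$. After the scaling in (7), its sample covariance operator tends to $\sum_i\kappa_i\Omega_i$. The $\theta_s$ shift all group means equally, up to $o_P(k^{-1/2})$. As in Step 6, the contrasts of the means under two independent permutations are asymptotically uncorrelated, and they are jointly normal by Lyapunov's theorem. The two permuted statistics thus converge to independent $\chi^2_m$ variables. Hoeffding's criterion completes the proof. ∎

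## C Proof of Theorem 5.1

We compare a mixture of null distributions with a mixture of alternatives, as Cai and Ma (2013) do for one covariance matrix. A diffuse prior on the common correlation structure produces the loss for $\gamma>0$.

*Step 1: the priors.* Fix $\varepsilon\in[0,1/2]$, with $\varepsilon=0$ if $\gamma=0$. Put
$$d_1=d-\lfloor\varepsilon d\rfloor,\qquad h_j=\min(j-1,d_1),\qquad h=\sum_{j\le d}h_j=(1-\varepsilon^2+o(1))p_u .$$
Choose $e_1,\dots,e_a\in\mathbb R^a$ with $\langle e_i,e_{i'}\rangle=\mathbf 1\{i=i'\}N/n_i-1$. Then $\sum_in_ie_i=0$ and $\sum_in_i\|e_i\|^2=N(a-1)$.

In group $i$, generate coordinate $j$ by linear regression on the first $h_j$ coordinates. The coefficient vector is $\beta_j+\sqrt v\,\mathcal Z_je_i$, and the error is centred normal with variance $1-v\|e_i\|^2h_j$. The $\mathcal Z_j$ are standard normal $h_j\times a$ matrices. We take $\beta_j=0$ for $j\le d_1$ and $\beta_j\sim\mathcal N(0,tI)$ for $j>d_1$. All these variables are independent.

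The choice $v=0$ gives a prior on $\mathcal H_0$. For the alternative, fix $\lambda'>\lambda$ and take
$$v=\frac{\lambda'\sqrt{2m}}{N(a-1)h}\asymp\frac1{Nd}.$$

*Step 2: their separation.* Let $\Theta_i$ be the strictly lower triangular matrix with rows $\sqrt v\,\mathcal Z_je_i$, padded with zeros. The covariance matrix of group $i$ is $L\widetilde V_iL^\top$, where the frame $L$ depends only on the $\beta_j$ and
$$\widetilde V_i=(I-\Theta_i)^{-1}\operatorname{diag}(1-v\|e_i\|^2h_j)(I-\Theta_i)^{-\top}.$$
We have $\|\Theta_i\|=O_P(N^{-1/2})$ and
$$\|\Theta_i-\Theta_{i'}\|_F^2=(1+o_P(1))\,vh\|e_i-e_{i'}\|^2\asymp d/N .$$
Further, $\widetilde V_i=I+\Theta_i+\Theta_i^\top+O_P(\sqrt d/N)$ in Frobenius norm. Since $\dim\mathcal T=d$, we have $\mathbb E\|\Pi(\Theta_i+\Theta_i^\top)\|_F^2=O(1/N)$. Lemma A.1 gives, uniformly in the $\beta_j$,
$$\Delta^2=(1+o_P(1))\,vhN(a-1)=(1+o_P(1))\lambda'\sqrt{2m}.$$
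So $\Delta^2\ge\lambda\sqrt{2m}$ with prior probability tending to one, uniformly in $t$.

*Step 3: the mixtures.* Let $x_j\in\mathbb R^N$ be the $j$th column of the data matrix, and let $\mathbf X$ consist of the first $d_1$ columns. Let $e(\ell)$ be the vector $e_i$ of the group of observation $\ell$, and $y_\ell$ its first $h_j$ coordinates. Given the earlier columns and $\beta_j$, the column $x_j$ is normal with covariance matrix $I+vW_j$, where
$$(W_j)_{\ell\ell'}=\langle e(\ell),e(\ell')\rangle\big(\langle y_\ell,y_{\ell'}\rangle-h_j\mathbf 1\{\ell=\ell'\}\big).$$
Its mean is zero for $j\le d_1$. For $j>d_1$ its mean is $\mathbf X\beta_j$, and $W_j=W_*$ does not depend on $j$.

Let $Q$ project onto the orthogonal complement of the columns of $\mathbf X$. For fixed $N$, let $t\to\infty$. For $j>d_1$, the component $(I-Q)x_j$ can then be replaced by $\mathbf X\beta_j$ with vanishing error in total variation, under both priors. It therefore carries no information, and it suffices to observe $\mathbf X$ and the $Qx_j$, $j>d_1$.

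Put $B_j=vW_j$ for $j\le d_1$ and $B_j=vQW_*Q$ otherwise. The log-likelihood ratio of this reduced experiment is
$$\mathcal L=\frac12\sum_j\big\{x_j^\top B_j(I+B_j)^{-1}x_j-\log\det(I+B_j)\big\}.$$

*Step 4: the information.* We work under the null, where $\mathbf X$ is standard normal. The entries $(W_j)_{\ell\ell'}/\sqrt{h_j}$ have bounded moments, and entries with disjoint index pairs are independent. Hence, uniformly in $j\ge2$,
$$\frac{\|W_j\|_F^2}{N^2(a-1)h_j}\to1\quad\text{in }L^2 .\tag{14}$$
Also $\|W_j\|\le C(\|\mathbf X\|^2+d)$. It follows that
$$\max_j\|B_j\|=o_P(1),\qquad\sum_j\|B_j\|_F^4=o_P(1).\tag{15}$$

Now let $\gamma>0$. Row $\ell$ of $W_*\mathbf X$ is $\sum_{\ell'}(W_*)_{\ell\ell'}y_{\ell'}$. Given $y_\ell$ and row $\ell$ of $W_*$, the squared length of its component orthogonal to $y_\ell$ is $\sum_{\ell'\ne\ell}(W_*)_{\ell\ell'}^2$ times a $\chi^2_{d_1-1}$ variable. Summing over $\ell$ gives
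$$\|W_*\mathbf X\|_F^2\ge(1-o_P(1))\,d_1\|W_*\|_F^2 .$$
Since $\|\mathbf X\|\le(1+o_P(1))(\sqrt N+\sqrt d)$, we obtain
$$\|QW_*Q\|_F^2\le\|W_*\|_F^2-\frac{\|W_*\mathbf X\|_F^2}{\|\mathbf X\|^2}\le(1-\chi+o_P(1))\|W_*\|_F^2,\qquad\chi=\frac\gamma{2(1+\sqrt\gamma)^2}.$$
Together with (14), this shows for all $\gamma\ge0$ that
$$\mathcal V:=\frac12\sum_j\|B_j\|_F^2\le c_\gamma^2\lambda'^2+o_P(1),\qquad c_\gamma^2=\frac{1-\varepsilon^2-2\chi\varepsilon(1-\varepsilon)}{(1-\varepsilon^2)^2}.$$
We have $c_0=1$. For $\gamma>0$, choose $\varepsilon>0$ so small that $c_\gamma<1$.

*Step 5: conclusion.* Given the past, the $j$th summand of $\mathcal L$ has mean $-(1+o_P(1))\|B_j\|_F^2/4$ and variance $(1+o_P(1))\|B_j\|_F^2/2$, uniformly in $j$. On the event $\|B_j\|\le1/2$, its fourth central moment is at most $C\|B_j\|_F^4$.

Put $\sigma=c_\gamma\lambda'$. Give the statistician $d$ further conditionally independent normal observations with variance one. Their mean is $0$ under the null and $\{(\sigma^2-\mathcal V)_+/d\}^{1/2}$ under the alternative; note that $\mathcal V$ is a function of $\mathbf X$. This can only increase the attainable power.

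The total conditional variance now tends to $\sigma^2$. By (15) and the martingale central limit theorem, the log-likelihood ratio converges under the null to $\mathcal N(-\sigma^2/2,\sigma^2)$. By the Neyman–Pearson lemma and Le Cam's third lemma, the average power of any test of size $\alpha+o(1)$ is at most $\Phi(c_\gamma\lambda'-z_{1-\alpha})+o(1)$. By Step 2, the same bound holds for its minimal power. Letting $\lambda'\downarrow\lambda$ completes the proof. For $\gamma=0$ the null prior is concentrated at the standard normal distribution, which gives the last assertion. ∎

## References

Archakov, I. and Hansen, P. R. (2026). The generalized Fisher transformation: finite-sample properties and inference. arXiv:2606.13864.

Bai, Z. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer.

Box, G. E. P. (1953). Non-normality and tests on variances. *Biometrika* 40.

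Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* 19.

Cai, T. T. and Zhang, A. (2016). Inference for high-dimensional differential correlation matrices. *J. Multivariate Anal.* 143.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* 38.

Chung, E. and Romano, J. P. (2016). Multivariate and multiple permutation tests. *J. Econometrics* 193.

David, P. and Gu, W. (2019). A Riemannian structure for correlation matrices. *Oper. Matrices* 13.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* 75.

Janssen, A. (1997). Studentized permutation tests for non-i.i.d. hypotheses and the generalized Behrens–Fisher problem. *Statist. Probab. Lett.* 36.

Jennrich, R. I. (1970). An asymptotic χ² test for the equality of two correlation matrices. *J. Amer. Statist. Assoc.* 65.

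Kuketayev, A. (2026). Connecting Riemannian geometry and statistical inference for correlation matrices. arXiv:2608.27209.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.

Marshall, A. W. and Olkin, I. (1968). Scaling of matrices to achieve specified row and column sums. *Numer. Math.* 12.

Milman, E. (2009). On the role of convexity in isoperimetry, spectral gap and concentration. *Invent. Math.* 177.

Moses, L. E. (1963). Rank tests of dispersion. *Ann. Math. Statist.* 34.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166.

Omelka, M. and Pauly, M. (2012). Testing equality of correlation coefficients in two populations via permutation methods. *J. Statist. Plann. Inference* 142.

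Sakaori, F. (2002). Permutation test for equality of correlation coefficients in two populations. *Comm. Statist. Simulation Comput.* 31.

Sattler, P. and Pauly, M. (2022). Testing hypotheses about correlation matrices in general MANOVA designs. arXiv:2209.04380.

Székely, G. J. and Rizzo, M. L. (2014). Partial distance correlation with methods for dissimilarities. *Ann. Statist.* 42.

Tikhomirov, K. (2018). Sample covariance matrices of heavy-tailed distributions. *Int. Math. Res. Not.* 2018(20).

Wang, R. and Xu, W. (2022). An approximate randomization test for high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. arXiv:2108.01860.

Zheng, S., Cheng, G., Guo, J. and Zhu, H. (2019). Test for high-dimensional correlation matrices. *Ann. Statist.* 47.
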